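\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\rs}{\mathbb{R}^r_*}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\e}{\varepsilon}
\newcommand{\sg}{\sigma}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\one}{\mathbf{1}}

\def\para#1{\vskip .4\baselineskip\noindent{\bf #1}}
\def\qed{\strut\hfill $\Box$}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{A Converse Lyapunov Theorem for Regime-switching Jump Diffusions
with Lipschitz Coefficients and Rough Switching Rates}
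\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exponential $p$-stability, $p>0$, of jump diffusions with finitely
many regimes, finite jump intensity, and bounded state-dependent switching
rates. The drift, diffusion, and jump coefficients are globally Lipschitz and
vanish at the origin; none of them need be differentiable. We impose one
condition on the rates. It allows constant rates with arbitrarily degenerate
noise, and arbitrary bounded Borel rates when the diffusion matrix is bounded
below by $c|x|^2I$. Under this condition, exponential $p$-stability is
equivalent to the existence of a Lyapunov function that is comparable to
$|x|^p$ and is locally $C^{1,1}$ off the origin, with gradient
$O(|x|^{p-1})$ and Hessian $O(|x|^{p-2})$. The function is smooth off the
origin if the rates are also continuous almost everywhere. A local converse
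needs only continuity of the rates at the origin. Some condition on the rates
is unavoidable: for regimes that share a linear hypoelliptic diffusion up to a
radial drift, the converse holds for all bounded rates if and only if the
diffusion matrix is nonsingular at some point.

\vskip 0.1 true in \noindent{\bf Key Words.} jump diffusion, state-dependent
switching, exponential $p$-stability, converse Lyapunov theorem, measurable
rates.

\vskip 0.1 true in \noindent{\bf Brief Title.} Converse Theorem for Switching
Jump Diffusions
\end{abstract}

\newpage
\section{Introduction}
Networked control systems, markets, and populations are often modeled by a
jump diffusion whose coefficients change with a randomly switching regime. The
switching rates usually depend on the continuous state, and the dependence is
often irregular, as when a link or a controller reacts to a threshold being
crossed. Stability of such models is nearly always verified with a Lyapunov
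function. One therefore wants to know whether a stable system has such a
function, and how regular it can be.

For exponential stability of the $p$th moment, the model result is due to
Khasminskii \cite[Section 5.7]{Kh}. If a diffusion with generator $\G$ is
exponentially $p$-stable and its coefficients have bounded continuous
derivatives of the first two orders, then there is a $V$ with
\begin{equation}\label{four}
k_1|x|^p\le V\le k_2|x|^p,\quad \G V\le -kV,\quad
|\nabla V|\le k_2|x|^{p-1},\quad |D^2V|\le k_2|x|^{p-2}.
\end{equation}
The last two bounds are what make the theorem useful, since they allow the
same $V$ to be used after the drift and the noise are perturbed. Versions for
switching diffusions are in \cite{KZY} and \cite[Chapter 7]{YZ}. Yang and Yin
\cite[Theorem 5.7]{YY} stated \eqref{four}, in a neighborhood of the origin,
for switching jump diffusions with twice continuously differentiable
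coefficients and a bounded Borel rate matrix $Q(x)$. That theorem is our
starting point.

These works obtain $V$ as $\int_0^TE|X^x(t)|^pdt$ and differentiate the
solution with respect to $x$. With state-dependent switching, this step is
delicate. Nguyen, Yin, and Zhu \cite{NYZ} showed that the mean-square
differentiability used in \cite{YY} can fail even for smooth data.
Differentiability of expectations can be recovered when the rates are smooth
as well; see \cite{NYZ} and Bally, Goreac, and Rabiet \cite{BGR}. Chao, Wang,
Zhu, and Zhu \cite{CWZZ} gave sufficient conditions for moment stability of
switching jump diffusions, and exact criteria for scalar linear systems.
Converse theorems for stability in probability go back to Kushner \cite{Ku};
for discrete time, see Teel, Hespanha, and Subbaraman \cite{THS}. They do not
give the derivative bounds in \eqref{four}.

In this paper we obtain \eqref{four} without differentiating the solution or
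the semigroup. For every $p>0$, for globally Lipschitz coefficients vanishing
at the origin, and for bounded rates, we prove the following.
\begin{itemize}
\item Under a condition (A3) on $Q$, exponential $p$-stability is equivalent
to \eqref{four} holding almost everywhere on the whole space, with $V$ locally
$C^{1,1}$ off the origin. Any $k$ below the true decay rate is attained.
Roughly speaking, (A3) asks for uniform continuity of $Q$, relative to $|x|$,
only in those variables that the noise does not excite. It holds for constant
$Q$, and for every bounded Borel $Q$ if $\sg\sg'\ge c|x|^2I$. If $Q$ is also
continuous almost everywhere, $V$ is $C^\infty$ off the origin.
\item If $Q$ is merely continuous at the origin, exponential $p$-stability
gives \eqref{four} in a punctured neighborhood of the origin, together with
the corresponding bounds on derivatives of all orders. The noise may be
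degenerate.
\item For regimes sharing a linear hypoelliptic diffusion up to a radial
drift, the converse theorem holds for all bounded $Q$ if and only if
$\det\sg\sg'\not\equiv0$. In particular, \cite[Theorem 5.7]{YY} is not valid
for general bounded Borel $Q$, so an additional hypothesis such as ours is
needed. Examples show that the regularity we obtain cannot be raised.
\end{itemize}

The proof splits the rates into a slowly varying part and an oscillating part.
For the first part we use Krylov's method of shaking the coefficients
\cite{Kr00}, with linear maps in place of translations. Passing through a
perturbed system before smoothing is also standard in deterministic converse
theorems \cite{CLS}. The second part is absorbed by a corrector, as in the
perturbed test function method \cite{Ev}. The difficulty is that a Poisson
equation with bounded data need not have a solution with bounded Hessian. We
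only need an inequality, however, and the inequality does have such a
solution. Supersolutions with locally bounded Hessians are known for uniformly
elliptic equations from Krylov's cut-off equations \cite{Kr12}. We derive the
quantitative form that we need by duality. That derivation combines a
weak-type estimate with positivity, an idea found in Allard \cite{Al} and De
Philippis and Rindler \cite{DR}.

Section \ref{sec:form} describes the model and the assumptions. Section
\ref{sec:super} constructs supersolutions for a single regime. Section
\ref{sec:main} contains the converse theorem, and Section \ref{sec:lin} the
dichotomy for linear regimes. Examples are in Section \ref{sec:exm}, and
Section \ref{sec:fur} mentions what is left open.

\section{Formulation}\label{sec:form}
A prime denotes transposition, $|\cdot|$ is the Euclidean norm of a vector,
matrix, or tensor, and $\|\cdot\|$ is the operator norm. The open ball with
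center $z$ and radius $s$ is $B(z,s)$, and $\rs=\rr^r\setminus\{0\}$. We fix
$p>0$ and write
$$h(x)=|x|^p.$$
Let $\M=\{1,\dots,m\}$. We consider the process $Z(t)=(X(t),\al(t))$ in
$\rr^r\times\M$ given by
\begin{equation}\label{sys}
\begin{split}
&dX(t)=b(X(t),\al(t))dt+\sg(X(t),\al(t))dw(t)
+\int_\Gamma g(X(t^-),\al(t^-),\ga)N(dt,d\ga),\\
&\al(t)\text{ jumps from $i$ to $j\ne i$ with intensity }q_{ij}(X(t)).
\end{split}
\end{equation}
Here $w$ is a $d$-dimensional Brownian motion and $N$ is an independent
Poisson measure with intensity $\lambda\,dt\,\pi(d\ga)$, where
$0\le\lambda<\infty$ and $\pi$ is a probability measure. With $a=\sg\sg'$ and
$L_i=\frac12\tr(a(x,i)D^2)+b'(x,i)\nabla$, the generator is
\begin{align*}
\G V(x,i)=L_iV(x,i)&+\lambda\int_\Gamma[V(x+g(x,i,\ga),i)-V(x,i)]\pi(d\ga)\\
&+\sum_{j\ne i}q_{ij}(x)[V(x,j)-V(x,i)].
\end{align*}
The following two conditions, with a constant $K_0\ge1$, are in force
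throughout.
\begin{itemize}
\item[(A1)] The function $g$ is jointly measurable. For all $i$ and $\ga$, the
functions $b(\cdot,i)$, $\sg(\cdot,i)$, $g(\cdot,i,\ga)$ vanish at $0$ and are
Lipschitz with constant $K_0$.
\item[(A2)] The rates $q_{ij}\ge0$, $j\neq i$, are Borel,
$\sum_{j\ne i}q_{ij}\le K_0$, and $\lambda\le K_0$.
\end{itemize}
The noise may vanish, and a jump may take $X$ to the origin, where it then
stays.

\begin{defn}{\rm The system is {\em exponentially $p$-stable with rate
$\kappa>0$} if, for some $K$,
\begin{equation}\label{stab}
E|X^{x,i}(t)|^p\le K|x|^pe^{-\kappa t}\quad\text{for all }
x\in\rr^r,\ i\in\M,\ t\ge0.
\end{equation}}\end{defn}

Let $\KK$ be the space of functions $v$ on $\rr^r$ with $v(0)=0$ that are
$C^1$ on $\rs$, have a locally Lipschitz gradient there, and satisfy
$$\|v\|_\KK=\sum_{l=0}^2\mathop{\rm ess\,sup}_{x\ne0}|x|^{l-p}|D^lv(x)|<\infty.$$
Let $\KK^\infty$ consist of those $v\in\KK\cap C^\infty(\rs)$ for which
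$|x|^{l-p}|D^lv|$ is bounded for every $l$. Treating the cases
$|x-y|\le|x|/2$ and $|x-y|>|x|/2$ separately, we see that
\begin{equation}\label{hold}
|v(x)-v(y)|\le C_p\|v\|_\KK(|x|+|y|)^{p-(p\wedge1)}|x-y|^{p\wedge1},
\qquad x,y\in\rr^r.
\end{equation}

\begin{defn}{\rm Let $D$ be an open neighborhood of $0$ and $k>0$. A function
$V$ on $\rr^r\times\M$ is a {\em regular Lyapunov function with rate $k$ on
$D$} if, for each $i$, we have $V(\cdot,i)\in\KK$, $V(\cdot,i)\ge k_1h$ for
some $k_1>0$, and
\begin{equation}\label{lyap}
\G V(x,i)\le-kV(x,i)\quad\text{for Lebesgue-a.e. }x\in D.
\end{equation}}\end{defn}

To state the condition on the rates, let $Y=Y^{x,i}$ be the diffusion with
generator $L_i$ started at $x$. For $x\neq0$, $\log|Y|$ is an It\^o process
with bounded coefficients. Hence $Y$ never reaches $0$, and
$\sup_{s\le t}|Y(s)|$ has moments of all orders. For a set $S\subset\rs$ and a
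Borel set $O\subset\rs$, put
$$S^\delta=\bigcup_{z\in S}B(z,\delta|z|),\qquad
\vartheta_i(O)=\sup_{x\ne0}E\int_0^1\one_O(Y^{x,i}(t))dt.$$

\begin{defn}\label{adm}{\rm Let $\eta>0$ and $0<\delta\le1/4$. A bounded Borel
function $q$ is {\em $(\eta,\delta)$-admissible at $z\ne0$ for regime $i$} if
one of the following holds on the ball $B(z,\delta|z|)$.
\begin{itemize}
\item[(a)] The function $q$ differs from a constant by at most $\eta$.
\item[(b)] For some $1\le n\le r$ there are a $C^\infty$ map $\varphi$ from
the ball to $\rr^n$ and a Borel function $F$ on $\rr^n$ such that
$$|q-F\circ\varphi|\le\eta,\quad\|D\varphi\|\le1,\quad
|D^2\varphi|\le\frac1{\delta|z|},\quad
D\varphi\,a(\cdot,i)\,(D\varphi)'\ge\delta|z|^2I_n.$$
\end{itemize}}\end{defn}

Admissibility is preserved when $\delta$ is decreased. By truncation, we may
take the constant in (a) and the function $F$ in (b) to be bounded by
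$\sup|q|$.
\begin{itemize}
\item[(A3)] For every $\eta>0$ there are $\delta=\delta(\eta)\in(0,1/4]$ and
sets $S_i\subset\rs$ with $\vartheta_i(S_i^\delta)\le\eta$ such that each
$q_{ij}$, $j\ne i$, is $(\eta,\delta)$-admissible for regime $i$ at every
$z\in\rs\setminus S_i$.
\item[(A3$'$)] The same holds, but admissibility is required only when
$|z|<\rho_0$, for some $\rho_0=\rho_0(\eta)>0$.
\end{itemize}
Thus, outside a set where the diffusion spends little time, the rates should
be locally close to Borel functions of variables in which the noise is
nondegenerate.

\begin{rem}\label{cases}{\rm Condition (A3) holds, with $S_i=\emptyset$, if
each regime $i$ is of one of the following kinds.
\begin{enumerate}
\item For $j\neq i$, $\sup\{|q_{ij}(x)-q_{ij}(z)|:|x-z|<\delta|z|\}\to0$ as
$\delta\to0$, and the noise is arbitrary. This covers constant rates,
continuous rates with a limit at infinity, and continuous functions of
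$x/|x|$. Only alternative (a) is used.
\item For some $c>0$, $a(x,i)\ge c|x|^2I_r$, and the rates are arbitrary. Take
$\varphi(x)=x$.
\item For some $c>0$, $x'a(x,i)x\ge c|x|^4$, and the rates are Borel functions
of $|x|$. Take $\varphi(x)=|x|$.
\end{enumerate}
If $Q=(q_{ij})$ is continuous at the origin, then (A3$'$) holds with
alternative (a) only. Nonempty sets $S_i$ will be used in Section
\ref{sec:lin}.}\end{rem}

We end this section by expressing the switching process through the diffusions
$Y^{x,i}$. By It\^o's formula there is a $c=c(r,d,p,K_0)$ such that
$$Eh(Y^{x,i}(t))\ge e^{-ct}h(x),\qquad Eh(Y^{x,i}(t))^2\le e^{2ct}h(x)^2.$$
We take $c$ large enough for the standard estimates \eqref{mom} below as well,
and set
$$\Lambda=c+1+2K_0,\qquad
Rf(x,i)=E\int_0^\infty e^{-\Lambda t}f(Y^{x,i}(t),i)dt.$$
Given $k>0$, define the operator $\Pi$ by
\begin{equation}\label{split}
(\G+k)W(x,i)=(L_i-\Lambda)W(x,i)+\Pi W(x,i).
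\end{equation}
It contains no derivatives, and $\Pi/(\Lambda+k)$ is a Markov kernel by (A2).
Let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process with rate
$\Lambda+k$, independent of $w$. In the usual interlacing construction of the
solution of \eqref{sys}, $X$ follows the diffusion of the current regime
between these times, and at each $\tau_l$ the pair $Z$ moves according to
$\Pi/(\Lambda+k)$. Hence, for Borel $W\ge0$ and $Z(0)=(x,i)$,
\begin{equation}\label{first}
Ee^{k(t\wedge\tau_1)}W(Z(t\wedge\tau_1))
=E\Big[e^{-\Lambda t}W(Y(t),i)+\int_0^te^{-\Lambda s}\Pi W(Y(s),i)ds\Big].
\end{equation}

\begin{lem}\label{basic}
Let $U(x,i)=E\int_0^\infty e^{kt}h(X^{x,i}(t))dt$.
\begin{itemize}
\item[{\rm(i)}] We have $h/(2\Lambda)\le Rh\le h$, and
$R(\one_Oh)(\cdot,i)\le\sqrt{2\vartheta_i(O)}\,h$ for Borel $O\subset\rs$.
\item[{\rm(ii)}] We have $U=\sum_{l\ge0}(R\Pi)^lRh$. In particular,
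$U=Rh+R\Pi U$.
\item[{\rm(iii)}] If $U\le Ch$, the system is exponentially $p$-stable with
rate $k$.
\end{itemize}
\end{lem}

\para{Proof.} The bounds on $Rh$ follow from the choice of $\Lambda$. The
Markov property gives $\int_0^\infty e^{-t}P(Y(t)\in O)dt\le2\vartheta_i(O)$.
Since $\int_0^\infty e^{-(2\Lambda-1)t}Eh(Y(t))^2dt\le h(x)^2$, the
Cauchy--Schwarz inequality completes (i). Next,
$E\int_0^{\tau_1}e^{kt}h(X(t))dt=Rh$ and $Ee^{k\tau_1}W(Z(\tau_1))=R\Pi W$, so
(ii) follows by splitting the time axis at the $\tau_l$. Finally,
$e^{kt}EU(Z(t))\le U(x,i)$ by the Markov property, and $U\ge h/(2\Lambda)$.
This gives (iii). \qed

\section{Supersolutions with Bounded Second Derivatives}\label{sec:super}
Our goal here is Proposition \ref{scalar}. It says that for admissible $q$,
the function $R(qh)$ is close to an approximate supersolution in $\KK$ of the
resolvent equation.

\subsection{A Poisson Inequality on the Torus}
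Let $\TT^n=\rr^n/\mathbb Z^n$. For a function or measure $F$ on $\TT^n$, let
$F_\theta$ be its convolution with a fixed nonnegative smooth mollifier at
scale $\theta$.

\begin{lem}\label{torus}
There is a constant $C_n$ with the following property. For every Borel $F$ on
$\TT^n$ with $|F|\le1$ and every $\e\in(0,1)$, there is an
$\omega\in C^{1,1}(\TT^n)$ with mean zero such that
$$|D^2\omega|\le C_n\log(6/\e),\qquad
\Delta\omega+F\le\int F+\e\quad\text{a.e.}$$
If $F$ is upper semicontinuous, $\omega$ can be taken smooth, with the
inequalities holding everywhere.
\end{lem}

\para{Proof.} Let $T_{jl}$ be the Fourier multiplier on $\TT^n$ with symbol
$\xi_j\xi_l/|\xi|^2$, taken to be $0$ at $\xi=0$. These operators are of weak
type $(1,1)$. This is the Calder\'on--Zygmund theorem \cite[Chapter II]{St},
since on the cube $[-\frac12,\frac12]^n$ the periodic and Euclidean kernels
differ by a bounded function. Thus, for smooth matrix-valued $A$,
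\begin{equation}\label{weak}
\Big|\Big\{\Big|\sum_{j,l}T_{jl}A_{jl}\Big|>t\Big\}\Big|\le\frac{c_n}{t}\int|A|.
\end{equation}

Put $H=2c_n\log(2/\e)$. The set of functions $\Delta\omega+F-\int F-\e$ with
$|D^2\omega|\le H$ is convex and weakly compact in $L^2$. Suppose that it
misses the closed cone of nonpositive functions. Strict separation then gives
$\mu\in L^2$ with $\mu\ge0$, $\int\mu=1$, and
$$\inf_{|D^2\omega|\le H}\int\Big(\Delta\omega+F-\int F-\e\Big)\mu>0.$$
Let $s=\sup\{\int\mu\Delta\omega:\omega\in C^\infty,\ |D^2\omega|\le1\}$. It
follows that
\begin{equation}\label{sep}
Hs+\e<\int F\,(\mu-1)\le\|\mu-1\|_{L^1}.
\end{equation}

By the Hahn--Banach and Riesz theorems, there is a matrix-valued measure $A$
of total variation at most $s$ such that
$\int\mu\Delta\omega=\sum_{j,l}\int\partial_j\partial_l\omega\,dA_{jl}$ for
smooth $\omega$. Comparing Fourier coefficients, we find
$\mu_\theta-1=\sum_{j,l}T_{jl}(A_{jl})_\theta$. Since $\mu_\theta$ is
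nonnegative and has mean one, \eqref{weak} yields
$$\|\mu_\theta-1\|_{L^1}=2\int_0^1|\{1-\mu_\theta>t\}|\,dt
\le\e+2c_ns\int_{\e/2}^1\frac{dt}t=\e+Hs.$$
Letting $\theta\to0$ contradicts \eqref{sep}. This proves the first assertion,
with the Hessian bound $H$.

If $F$ is upper semicontinuous, choose a continuous $\tilde F$ with
$F\le\tilde F\le1$ and $\int\tilde F\le\int F+\e/3$. Apply the above to
$\tilde F$ and $\e/3$. Then mollify the resulting inequality, at a scale
$\theta$ for which $\tilde F\le\tilde F_\theta+\e/3$. \qed

\begin{lem}\label{torus2}
Given $n$, $M$, and $\e>0$, there are $H\ge1$ and $\theta>0$ with the
following property. For every Borel $F$ on $\TT^n$ with $|F|\le M$, there is
an $\omega\in C^{1,1}(\TT^n)$ such that
$$|\omega|+|\nabla\omega|\le\e,\qquad|D^2\omega|\le H,\qquad
\Delta\omega+F\le F_\theta+\e\quad\text{a.e.}$$
If $F$ is upper semicontinuous, $\omega$ can be taken smooth, with the
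inequalities holding everywhere.
\end{lem}

\para{Proof.} By homogeneity we may take $M=1/2$. Apply Lemma \ref{torus} to
$F-F_\theta$, which has mean zero, with a parameter $\e_1<\e\wedge1$. The
slack $f=\e_1-\Delta\omega-(F-F_\theta)$ satisfies $0\le f\le C\log(6/\e_1)$
and $\int f=\e_1$. Hence
$\|f\|_{L^{n+1}}\le C\e_1^{1/(n+1)}\log(6/\e_1)$. Let $G$ be the periodic
Green function, so that $\Delta G=\delta_0-1$ and $G\in W^{1,(n+1)/n}$. Then
$\omega=G*(\e_1-f)-(G-G_\theta)*F$, and therefore
$$|\omega|+|\nabla\omega|\le C\e_1^{1/(n+1)}\log(6/\e_1)
+C\|G-G_\theta\|_{W^{1,1}}.$$
Here $C$ depends only on $n$. It remains to take $\e_1$ and $\theta$ small.
\qed

\subsection{A Single Regime}
For the rest of this section the regime $i$ is fixed and omitted from the
notation. We first explain how an inequality that holds almost everywhere is
used along a possibly degenerate diffusion. For a locally bounded Borel $f$,
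let
$$o_f(x)=\limsup_{l\to\infty}\frac1{|B(x,1/l)|}\int_{B(x,1/l)}|f(y)-f(x)|dy.$$
This is subadditive in $f$, and $o_{fW}=|W|o_f$ for continuous $W$.

\begin{lem}\label{verif}
Let $v\in\KK$, $\ell\in\rr$, and let $f$ be Borel with $|f|\le Ch$. If
$(L-\ell)v+f\le0$ a.e., then for all $x\ne0$ and $t\ge0$,
$$E\Big[e^{-\ell t}v(Y^x(t))+\int_0^te^{-\ell s}(f-o_f)(Y^x(s))ds\Big]\le v(x).$$
\end{lem}

\para{Proof.} Let $v_l$ and $f_l$ be the averages of $v$ and $f$ over balls of
radius $1/l$. Fix a compact annulus in $\rs$. Near it $v_l$ is $C^2$ for large
$l$. Moreover $Lv_l-(Lv)_l=O(1/l)$ there, because $a$ and $b$ are locally
Lipschitz while $\nabla v$ and $D^2v$ are locally bounded. So
$(L-\ell)v_l+f_l\le O(1/l)$ everywhere on the annulus. Apply It\^o's formula
up to the exit time, and let $l\to\infty$, using Fatou's lemma and
$\liminf f_l\ge f-o_f$. Then let the annulus increase to $\rs$ and use
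dominated convergence. \qed

\begin{lem}\label{negl}
Suppose that $q$ is $(\eta,\delta)$-admissible at every point of a set
$A\subset\rs$, and let $x\ne0$. Then, almost surely, $o_q(Y^x(t))\le2\eta$ for
a.e.\ $t$ such that $Y^x(t)\in A$.
\end{lem}

\para{Proof.} Countably many of the balls $B(z,\delta|z|/2)$, $z\in A$, cover
$A$, so it suffices to consider one of them. In case (a), $o_q\le2\eta$ on the
ball. In case (b), $o_q\le2\eta+o_{F\circ\varphi}$. The map $\varphi$ is a
submersion, hence a coordinate projection in suitable local coordinates.
Therefore $o_{F\circ\varphi}(y)=0$ whenever $\varphi(y)$ is a Lebesgue point
of $F$. The remaining points of $\rr^n$ form a null set.

By Krylov's estimate \cite[Sections 2.2--2.3]{Kr80}, an It\^o process with
bounded coefficients almost surely spends no time in a given null set while
its diffusion matrix is nonsingular. We apply this to $\tilde\varphi(Y)$,
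where $\tilde\varphi\in C_c^\infty$ agrees with $\varphi$ on
$B(z,\delta|z|/2)$. \qed

\medskip
The next lemma treats slowly varying data. Its proof adapts the shaking
argument of \cite{Kr00}.

\begin{lem}\label{shake}
Let $f=\bar qh$, where $\bar q\in C^1(\rs)$ and
$|\bar q|+|x||\nabla\bar q|\le M$. For every $\e>0$ there is a
$v\in\KK^\infty$ such that
$$|v-Rf|\le\e h,\qquad(L-\Lambda)v+f\le\e h\quad\text{on }\rs.$$
The norm $\|v\|_\KK$ is bounded in terms of $M,\e,r,d,p,K_0$.
\end{lem}

\para{Proof.} For all $s\in(0,1/2]$ and $x,y\in\rr^r$,
\begin{equation}\label{mod}
|f(x)-f(y)|\le CM(s|x|^p+s^{-p}|x-y|^p).
\end{equation}
Indeed, the mean value theorem applies if $|x-y|\le s|x|$, and otherwise
$|x|,|y|\le2|x-y|/s$.

Fix $s$ and let $\Theta=\{A\in\rr^{r\times r}:|A-I|\le s^2\}$. For
$A\in\Theta$ put $b^A(y)=Ab(A^{-1}y)$ and $\sg^A(y)=A\sg(A^{-1}y)$. These
functions are $2K_0$-Lipschitz and differ from $b$ and $\sg$ by at most
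$3K_0s^2|y|$. For a $\Theta$-valued progressively measurable control
$\mathbf A$ on Wiener space, let $Y^{y,\mathbf A}$ solve the equation with
coefficients $b^{\mathbf A(t)},\sg^{\mathbf A(t)}$ and initial value $y$.
It\^o's formula and Gronwall's inequality for the exponent $p\vee2$, followed
by Jensen's inequality, give
\begin{equation}\label{mom}
E|Y^{y,\mathbf A}(t)-Y^{\tilde y,\mathbf A}(t)|^p\le e^{ct}|y-\tilde y|^p,\qquad
E|Y^{y,\mathbf A}(t)-Y^y(t)|^p\le s^{2p}e^{ct}|y|^p,
\end{equation}
where $c$ depends only on $r,d,p,K_0$, and $\tilde y=0$ is allowed. Define
$$J(y,\mathbf A)=E\int_0^\infty e^{-\Lambda t}f(Y^{y,\mathbf A}(t))dt,\qquad
u(y)=\sup_{\mathbf A}J(y,\mathbf A).$$
By \eqref{mom} and \eqref{mod}, the latter with an arbitrary value of its
parameter, the functions $J(\cdot,\mathbf A)$ are equicontinuous. So $u$ is
continuous, and $|u|\le Mh$. The same estimates show that, for $A\in\Theta$,
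\begin{equation}\label{close}
|u(Ax)-Rf(x)|+|f(Ax)-f(x)|\le CM(s+s^p)h(x).
\end{equation}

Use a constant control $A$ up to time $t$, and continue with a control that is
nearly optimal for the position reached. By equicontinuity, countably many
continuations suffice, so this is a legitimate control. Since
$Y^{Ax,A}=AY^x$, we obtain
\begin{equation}\label{dpp}
u(Ax)\ge E\Big[\int_0^te^{-\Lambda\tau}f(AY^x(\tau))d\tau
+e^{-\Lambda t}u(AY^x(t))\Big].
\end{equation}

Now let $A=I+s^2\Xi$, where the random matrix $\Xi$ has a smooth density that
depends only on $|\Xi|$ and is supported in $\{|\Xi|\le1\}$. Let $v(x)$ and
$\tilde f(x)$ be the averages of $u(Ax)$ and $f(Ax)$. The vector $\Xi x/|x|$
has a smooth density $\psi$, supported in the unit ball and independent of
$x$. Hence
$$v(x)=(s^2|x|)^{-r}\int u(y)\,\psi\Big(\frac{y-x}{s^2|x|}\Big)dy.$$
The kernel is smooth for $x\neq0$, homogeneous of degree $-r$ in $(x,y)$, and
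supported in $|y-x|\le|x|/4$. Thus $v\in\KK^\infty$, with bounds depending
only on $M,s,r,p$. Average \eqref{dpp} over $A$, apply Dynkin's formula to
$v$, divide by $t$, and let $t\to0$. This gives
$(L-\Lambda)v+\tilde f\le0$ on $\rs$. By \eqref{close}, the lemma follows on
taking $s$ small. \qed

\begin{prop}\label{scalar}
Let $q$ be $(\eta,\delta)$-admissible at every $z\ne0$, with $|q|\le M$. Then
there is a $v\in\KK$ such that
\begin{equation}\label{scal}
|v-R(qh)|\le9\eta h\ \text{ everywhere},\qquad
(L-\Lambda)v+qh\le9\eta h\ \text{ a.e.}
\end{equation}
The norm $\|v\|_\KK$ is bounded in terms of $M,\eta,\delta,r,d,p,K_0$. If $q$
is continuous a.e., we can take $v\in C^\infty(\rs)$. If alternative {\rm(a)}
holds at every $z$, we can take $v\in\KK^\infty$. In these two cases
\eqref{scal} holds everywhere on $\rs$.
\end{prop}

\para{Proof.} Let $\e\in(0,1)$ and $\rho\in(0,\delta]$, to be chosen later.
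The constants $C$ below may depend on $\delta,r,d,p,K_0$, but not on $\e$ or
$\rho$. Let $H$ be the largest of the constants given by Lemma \ref{torus2}
for $n\le r$, $M$, and $\e$.

{\em Step 1: localization.} Take a maximal family of disjoint balls
$B(z,\rho|z|/8)$, $z\ne0$. The balls $B(z,\rho|z|/2)$ with the same centers
cover $\rs$. The balls $B_z=B(z,\rho|z|)$ form a locally finite family in
$\rs$ whose overlap is bounded in terms of $r$. So there is a smooth partition
of unity $\{\chi_z\}$ subordinate to $\{B_z\}$ with
$|D^l\chi_z|\le C(\rho|z|)^{-l}$ for $l=1,2$.

{\em Step 2: local correctors.} We construct a smooth $\bar q_z$ and a
$C^{1,1}$ function $v_z$ on $B_z$ such that, a.e.\ on $B_z$,
\begin{gather}
|v_z|\le C\rho^2\e,\qquad|z||\nabla v_z|\le C\rho\e,\qquad
|z|^2|D^2v_z|\le CH,\label{loc1}\\
\tfrac12\tr(aD^2v_z)\le\bar q_z-q+3\eta+\e+C\rho H.\label{loc2}
\end{gather}
In case (a), let $v_z=0$ and let $\bar q_z$ be the constant. In case (b), put
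$$A=\frac{D\varphi(z)a(z)D\varphi(z)'}{2|z|^2},\qquad\nu=\frac{\sqrt\delta}8,
\qquad\Phi(x)=\frac{\nu A^{-1/2}(\varphi(x)-\varphi(z))}{\rho|z|}.$$
Since $A\ge(\delta/2)I_n$, we have $|\Phi|<1/4$ on $B_z$. We may therefore
regard the open set $\Phi(B_z)$ as a subset of $\TT^n$. On $B_z$,
\begin{equation}\label{Phi}
|D\Phi|\le\frac C{\rho|z|},\qquad|D^2\Phi|\le\frac C{\rho|z|^2},\qquad
\Big|\frac{\rho^2}{2\nu^2}D\Phi\,a\,(D\Phi)'-I_n\Big|\le C\rho.
\end{equation}
Define a Borel function $\hat F$ on $\TT^n$ by requiring
$\hat F\circ\Phi=F\circ\varphi$ on $B_z$ and $\hat F=M$ off $\Phi(B_z)$. Let
$\omega$ be given by Lemma \ref{torus2} for $\hat F$, and set
$$v_z=(\rho/\nu)^2\,\omega\circ\Phi,\qquad\bar q_z=\hat F_\theta\circ\Phi.$$
Preimages of null sets under the submersion $\Phi$ are null. Hence the chain
rule and \eqref{Phi} give \eqref{loc1} and
$|\frac12\tr(aD^2v_z)-(\Delta\omega)\circ\Phi|\le C\rho H$ a.e. This proves
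\eqref{loc2}, even with $\eta$ in place of $3\eta$.

If $q$ is continuous a.e., we keep $\bar q_z$ but take the smooth $\omega$
associated with the upper semicontinuous envelope $\hat F^*\ge\hat F$. The map
$\Phi$ is open, so $\hat F^*(\Phi(x))\le q(x)+\eta\le\hat F(\Phi(x))+2\eta$ at
each continuity point $x\in B_z$ of $q$. Thus the Borel set
$\{\hat F^*>\hat F+2\eta\}$ lies in $\Phi(B_z)$ and has a null preimage. By
Fubini's theorem in local coordinates, it is null. Consequently
$\Delta\omega+\hat F\le(\hat F^*)_\theta+\e\le\hat F_\theta+2\eta+\e$
everywhere. In this case $v_z$ is smooth and \eqref{loc2} holds everywhere.

{\em Step 3: patching.} Put $\bar q=\sum_z\chi_z\bar q_z$ and
$v^+=\sum_zh\chi_zv_z$. By \eqref{loc1}, $|v^+|\le C\e h$ and
$\|v^+\|_\KK\le CH$. Moreover,
$$(L-\Lambda)(h\chi_zv_z)=\tfrac12h\chi_z\tr(aD^2v_z)+h\chi_zb'\nabla v_z
+\nabla(h\chi_z)'a\nabla v_z+v_z(L-\Lambda)(h\chi_z),$$
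and each of the last three terms is at most $C\e h$ in absolute value. Summing
and using \eqref{loc2}, we get
$$(L-\Lambda)v^+\le[\bar q-q+3\eta+C(\e+\rho H)]h\quad\text{a.e.}$$
The same construction with $-q$ and $-\hat F$, in its a.e.\ version, replaces
$\bar q$ by $-\bar q$ and gives a function $v^-$. Choose first $\e$, which
fixes $H$, and then $\rho$, so that
\begin{equation}\label{corr}
|v^\pm|\le\eta h,\qquad
(L-\Lambda)v^\pm\pm(q-\bar q)h\le4\eta h\quad\text{a.e.}
\end{equation}

{\em Step 4: conclusion.} Apply Lemma \ref{verif} to \eqref{corr}, bound the
term $o_f=h\,o_q$ by Lemma \ref{negl}, and let $t\to\infty$. We obtain
$R([\pm(q-\bar q)-6\eta]h)\le v^\pm\le\eta h$, so that
$$|R(qh)-R(\bar qh)|\le7\eta h.$$
The function $\bar q$ is smooth, and $|\bar q|+|x||\nabla\bar q|$ is bounded
in terms of the parameters listed in the statement. Let $\bar v$ be given by
Lemma \ref{shake} for $\bar qh$ with tolerance $\eta$. Then $v=\bar v+v^+$
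satisfies \eqref{scal}. If $q$ is continuous a.e., then $v^+$ is smooth on
$\rs$ and satisfies \eqref{corr} everywhere. If (a) holds at every $z$, then
$v^+=0$ and $|q-\bar q|\le\eta$ everywhere. \qed

\section{Necessary and Sufficient Conditions for Exponential
$p$-stability}\label{sec:main}
We now couple the regimes. The idea is to take finitely many steps of the
iteration $W\mapsto Rh+R\Pi W$, which converges to $U$, and to return to $\KK$
after each step by means of Proposition \ref{scalar}.

\begin{thm}\label{main}
Let $p>0$, and assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[{\rm(i)}] Assume {\rm(A3)} and \eqref{stab}. Then for every
$k\in(0,\kappa)$ there is a regular Lyapunov function $V$ with rate $k$ on
$\rr^r$. The numbers $1/k_1$ and $\|V(\cdot,i)\|_\KK$ are bounded in terms of
$r,d,m,p,K_0,K,\kappa,k$ and the function $\delta(\cdot)$ in {\rm(A3)}.
\item[{\rm(ii)}] Assume {\rm(A3$'$)} and \eqref{stab}. Then for every
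$k\in(0,\kappa)$ there is a regular Lyapunov function $V$ with rate $k$ on
some ball centered at the origin.
\item[{\rm(iii)}] In {\rm(i)} and {\rm(ii)}, if $Q$ is continuous a.e., we can
take $V(\cdot,i)\in C^\infty(\rs)$. If only alternative {\rm(a)} of Definition
{\rm\ref{adm}} is used, we can take $V(\cdot,i)\in\KK^\infty$. In both cases
\eqref{lyap} holds at every nonzero point of the domain.
\item[{\rm(iv)}] Conversely, under {\rm(A3)}, if there is a regular Lyapunov
function with rate $k$ on $\rr^r$, then the system is exponentially $p$-stable
with rate $k$.
\end{itemize}
\end{thm}

\para{Proof.} Steps 1--3 prove (i)--(iii), and Step 4 proves (iv).

{\em Step 1: constants.} Put
$$K_1=\frac K{\kappa-k},\qquad K_2=(\Lambda+k)(1+K_0)^p,\qquad
\beta=\frac1{2\Lambda K_1},\qquad M=4K_1.$$
Then $\Pi h\le K_2h$. By \eqref{stab} and Lemma \ref{basic},
$h/(2\Lambda)\le Rh\le U\le K_1h$. Hence $\beta\le1$ and
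\begin{equation}\label{contr}
R\Pi U=U-Rh\le(1-\beta)U.
\end{equation}
Choose $\e>0$, an integer $l_0\ge1$, and then $\eta>0$, such that
\begin{gather}
\e\beta^{-2}\le\frac1{4\Lambda},\qquad
\e+K_2\big(2\e\beta^{-2}+K_1(1-\beta)^{l_0}\big)\le1,\label{eps}\\
9m(M+1)\eta+2mMK_0\sqrt{2\eta}\le\e.\label{eta}
\end{gather}
Let $\delta$, $S_i$, and, under (A3$'$), $\rho_0$ correspond to this $\eta$.
Under (A3), put $\rho_0=\infty$ and $\chi\equiv1$. Under (A3$'$), let
$\chi:\rr^r\to[0,1]$ be smooth, equal to $1$ for $|x|\le\rho_0/4$, and equal
to $0$ for $|x|\ge\rho_0/2$.

{\em Step 2: one step of the iteration.} Suppose that $W(\cdot,i)\in\KK$ and
$|W(\cdot,i)|\le2K_1h$ for all $i$, and let $f=h+\chi\Pi W$. We claim that
there is a $W^\sharp$ with $W^\sharp(\cdot,i)\in\KK$ and
\begin{equation}\label{step}
|W^\sharp-Rf|\le\e h,\qquad
(L_i-\Lambda)W^\sharp(\cdot,i)+f(\cdot,i)\le\e h\quad\text{a.e.}
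\end{equation}

Fix $i$ and write $f(\cdot,i)=(u_0+\sum_{j\ne i}q_{ij}u_j)h$, where
\begin{align*}
u_0(x)&=1+\frac{\chi(x)}{h(x)}\Big[(\Lambda+k-\lambda)W(x,i)
+\lambda\int_\Gamma W(x+g(x,i,\ga),i)\pi(d\ga)\Big],\\
u_j(x)&=\frac{\chi(x)}{h(x)}[W(x,j)-W(x,i)].
\end{align*}
We have $|u_0|\le1+2K_1K_2$ and $|u_j|\le M$. To remove the exceptional set,
let
$$\zeta(x)=\sup_{z\in S_i}\ 1\wedge\Big(2-\frac{2|x-z|}{\delta|z|}\Big)^+,
\qquad\tilde q_j=(1-\zeta)u_jq_{ij}+MK_0\zeta,$$
with $\zeta=0$ if $S_i$ is empty. Then $\zeta=1$ on $S_i^{\delta/2}$,
$\zeta=0$ off $S_i^\delta$, and $\zeta$ is locally Lipschitz on $\rs$ with
$|x||\nabla\zeta|\le3/\delta$. Also,
\begin{equation}\label{major}
0\le\tilde q_j-q_{ij}u_j\le2MK_0\one_{S_i^\delta}.
\end{equation}

By \eqref{hold} and (A1), each of $u_0$, $u_j$, $\zeta$ oscillates by at most
$C\delta_1^{p\wedge1}$ on any ball $B(z,\delta_1|z|)$ with
$\delta_1\le\delta/2$. Here $C$ depends on $\delta$ and the $\KK$-norms of
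$W$, but not on $z$. If $z\in S_i$ or $|z|\ge\rho_0$, then $(1-\zeta)u_j$
vanishes on this ball. At any other $z$, the rate $q_{ij}$ is
$(\eta,\delta)$-admissible, and we may freeze $(1-\zeta)u_j$ and $\zeta$ at
their values at $z$. It follows that, for small $\delta_1$, the $m$ functions
$u_0$ and $\tilde q_j$, $j\ne i$, are $((M+1)\eta,\delta_1)$-admissible at
every $z\ne0$. Note that $\delta_1$ depends on the norms of $W$, whereas
$\eta$ does not.

Apply Proposition \ref{scalar} to each of these functions, and let
$W^\sharp(\cdot,i)$ be the sum of the results. Then \eqref{step} follows from
\eqref{major}, Lemma \ref{basic}(i), and \eqref{eta}. The $\KK$-norms of
$W^\sharp$ are bounded in terms of those of $W$ and the fixed parameters.
Passing from $q_{ij}$ to $\tilde q_j$ preserves continuity a.e., and it
preserves alternative (a). So in the situations of (iii), $W^\sharp$ has the
stated smoothness and \eqref{step} holds everywhere on $\rs$.

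{\em Step 3: iteration.} Let $TW=R(\chi\Pi W)$. This operator is positive, and
$TU\le(1-\beta)U$ by \eqref{contr}. Define
$$U_0=V_0=0,\qquad U_{l+1}=Rh+TU_l,\qquad V_{l+1}=V_l^\sharp.$$
Then $Rh\le U_{l+1}\le U$ and $0\le U_{l+1}-U_l=T^lRh\le(1-\beta)^lU$. We
check by induction that $V_l$ is well defined and that
\begin{equation}\label{ind}
|V_l-U_l|\le\frac{2\Lambda\e}\beta U\le\e\beta^{-2}h.
\end{equation}
If \eqref{ind} holds for $l$, then $|V_l|\le(K_1+1/(4\Lambda))h\le2K_1h$, so
Step 2 applies. Moreover,
$$|V_{l+1}-U_{l+1}|\le\e h+T|V_l-U_l|
\le2\Lambda\e U+(1-\beta)\frac{2\Lambda\e}\beta U=\frac{2\Lambda\e}\beta U.$$

Take $V=V_{l_0+1}$. By \eqref{ind} and \eqref{eps}, $V\ge h/(4\Lambda)$ and
$$|V-V_{l_0}|\le\big(2\e\beta^{-2}+K_1(1-\beta)^{l_0}\big)h.$$
On the set where $\chi=1$, relations \eqref{split}, \eqref{step}, and
\eqref{eps} give
$$(\G+k)V=\big[(L_i-\Lambda)V+h+\Pi V_{l_0}\big]-h+\Pi(V-V_{l_0})\le0.$$
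This holds a.e., and at every nonzero point in the situations of (iii). The
number of steps was fixed in Step 1, so the bound on the norms follows from
Step 2.

{\em Step 4: sufficiency.} Fix $i$ and let $f=\Pi V(\cdot,i)$. By
\eqref{split}, $(L_i-\Lambda)V(\cdot,i)+f\le0$ a.e. The only discontinuous
factors in $f$ are the rates, so $o_f\le Ch\sum_{j\ne i}o_{q_{ij}}$. By (A3)
and Lemma \ref{negl}, for every $\eta>0$ and $x\neq0$,
$$E\int_0^t\one\{o_{q_{ij}}(Y^{x,i}(s))>2\eta\}ds\le(t+1)\eta.$$
Letting $\eta\to0$ shows that, almost surely, $o_f(Y^{x,i}(s))=0$ for a.e.\
$s$. Lemma \ref{verif} and \eqref{first} now give
$$Ee^{k(t\wedge\tau_1)}V(Z(t\wedge\tau_1))\le V(x,i)$$
for all $t$, $x$, and $i$, the case $x=0$ being trivial. By the strong Markov
property, the same holds with $\tau_l$ in place of $\tau_1$. Fatou's lemma
then yields $k_1e^{kt}E|X^{x,i}(t)|^p\le V(x,i)\le C|x|^p$. \qed

\medskip
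By (i) and (iv), under (A3) the supremum of the rates $\kappa$ in \eqref{stab}
equals the supremum of the rates of regular Lyapunov functions on $\rr^r$.
Parts (ii) and (iii), together with Remark \ref{cases}, give the estimates of
\cite[Theorem 5.7]{YY} with no differentiability of the coefficients.

\begin{cor}\label{local}
Assume {\rm(A1)}, {\rm(A2)}, and \eqref{stab}, and let $Q$ be continuous at
the origin. For every $k\in(0,\kappa)$ there is a $V$, of class $C^\infty$ on
$\rs$, such that $V\ge k_1|x|^p$ with $k_1>0$, $|D^lV|\le C_l|x|^{p-l}$ for all
$l\ge0$, and $\G V\le-kV$ for all sufficiently small $x\ne0$.
\end{cor}

The derivative bounds yield stability under perturbation, by the argument that
is classical for diffusions \cite{Kh}.

\begin{cor}
Assume {\rm(A1)--(A3)} and \eqref{stab}, and let $Q$ be continuous a.e. For
each $k\in(0,\kappa)$ there is an $\e>0$ with the following property. Let a
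second system, with the same $\lambda$ and $\pi$, satisfy {\rm(A1)} and
{\rm(A2)} with any constant. If
$$|\tilde b-b|+|\tilde\sg-\sg|+|\tilde g-g|\le\e|x|,\qquad
|\tilde q_{ij}-q_{ij}|\le\e\quad(j\neq i),$$
then the second system is exponentially $p$-stable with rate $k$.
\end{cor}

\para{Proof.} Take $V$ from Theorem \ref{main}(i), (iii), with a rate in
$(k,\kappa)$. By the definition of $\KK$ and \eqref{hold},
$|\tilde\G V-\G V|\le C\e^{p\wedge1}h$ for $\e\le1$. So $\tilde\G V\le-kV$ on
$\rs$ if $\e$ is small. Since $V$ is smooth on $\rs$, Step 4 above applies
with Dynkin's formula in place of Lemmas \ref{verif} and \ref{negl}. \qed

\section{Linear Hypoelliptic Regimes}\label{sec:lin}
We next ask when the condition on the rates can be dropped altogether. Let
$\mathsf B,\Sigma_1,\dots,\Sigma_d$ be $r\times r$ matrices, and put
$\sg(x)=(\Sigma_1x,\dots,\Sigma_dx)$ and $a=\sg\sg'$. We use the following
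condition on the pair $(\mathsf B,\sg)$.
\begin{itemize}
\item[(A4)] The diffusion $dY=\mathsf BYdt+\sg(Y)dw$ has a transition density
on $\rs$ that is locally bounded on $(0,\infty)\times\rs\times\rs$.
\end{itemize}
It holds under the parabolic H\"ormander condition on $\rs$, because the
density is then smooth in all variables \cite{IK}. It is preserved when
$\mathsf B$ is replaced by $\mathsf B+c_1I$, since $Y(t)$ is then multiplied
by $e^{c_1t}$.

Call a Borel set $O\subset\rs$ {\em $\varsigma$-thin} if
$|O\cap B(0,s)|\le\varsigma s^r$ for all $s>0$. Every null subset of $\rs$
lies in an open $\varsigma$-thin set, as one sees by treating dyadic annuli
separately.

\begin{lem}\label{thin}
Under {\rm(A4)}, for every $\eta>0$ there is a $\varsigma>0$ such that
$\vartheta(O)\le\eta$ for all $\varsigma$-thin sets $O$.
\end{lem}

\para{Proof.} Thinness is invariant under dilations and $Y^{sx}=sY^x$, so we
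may take $|x|=1$. Let $0<t_0<1$ and $s>2$. Let $C(t_0,s)$ bound the density
for $t\in[t_0,1]$, $|x|=1$, and $1/s\le|y|\le s$. Since $\log|Y|$ has bounded
coefficients,
$$E\int_0^1\one_O(Y^x(t))dt\le t_0+\frac C{\log s}+C(t_0,s)\,\varsigma s^r.$$
Choose $t_0$ and $s$ first, and then $\varsigma$. \qed

\begin{lem}\label{test}
Assume {\rm(A4)}. There are numbers $c_1,c_2$ and $q^*,\varsigma>0$ such that
the following hold for $m=2$, $g=0$, $b(x,i)=\mathsf Bx+c_ix$,
$\sg(x,i)=\sg(x)$, and $q_{21}=1$.
\begin{itemize}
\item[{\rm(i)}] If $q_{12}$ is Borel, takes values in $[0,q^*]$, and equals
$q^*$ on $\rs$ outside a $\varsigma$-thin set, then the system is
exponentially $p$-stable.
\item[{\rm(ii)}] No $v\in\KK$ satisfies both $v\ge k_1h$ with $k_1>0$ and
$L_1v\le0$ a.e.\ on $\rr^r$.
\end{itemize}
\end{lem}

\para{Proof.} Let $L_0$ be the generator of the diffusion in (A4), and choose
$c_0$ with $|L_0h|\le c_0h$. Put $c_1=(c_0+1)/p$, $c_2=-(c_0+3)/p$, and
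$q^*=4c_0+5$. Then $h\le L_1h\le(2c_0+1)h$ and $L_2h\le-3h$. These choices fix
$K_0$ and $\Lambda$.

Take $k=1$, $W(\cdot,1)=2h$, and $W(\cdot,2)=h$, and let $O$ be the thin set.
Then
$$(\G+1)W(\cdot,1)\le-h+q^*\one_Oh,\qquad(\G+1)W(\cdot,2)\le-h.$$
Dynkin's formula and \eqref{split} give $R\Pi W=W+R(\G+1)W$. By Lemmas
\ref{basic}(i) and \ref{thin}, for small $\varsigma$,
$$R\Pi W\le W-Rh+q^*\sqrt{2\vartheta_1(O)}\,h\le W-\tfrac12Rh.$$
Iterating, we get $U=\sum_l(R\Pi)^lRh\le2W$. So (i) follows from Lemma
\ref{basic}(iii).

Since $L_1h\ge h$, we have $Eh(Y^{x,1}(t))\ge e^th(x)$. For $v$ as in (ii),
Lemma \ref{verif} with $\ell=0$ and $f=0$ would give $k_1e^th(x)\le v(x)$ for
all $t$, which is impossible. \qed

\begin{thm}\label{dich}
Let $p>0$.
\begin{itemize}
\item[{\rm(i)}] Assume {\rm(A1)} and {\rm(A2)}. Suppose that in each regime
the drift and the diffusion coefficient are linear and satisfy {\rm(A4)}, and
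that $\det a(\cdot,i)\not\equiv0$. Then {\rm(A3)} holds, whatever $Q$ is.
Hence the system is exponentially $p$-stable if and only if it has a regular
Lyapunov function on $\rr^r$.
\item[{\rm(ii)}] Let $(\mathsf B,\sg)$ satisfy {\rm(A4)} and
$\det a\equiv0$. Then there is an exponentially $p$-stable system with $m=2$,
$g=0$, $b(x,i)=\mathsf Bx+c_ix$, $\sg(x,i)=\sg(x)$, and bounded
$Q\in C^\infty(\rs)$ that has no regular Lyapunov function on any neighborhood
of the origin.
\end{itemize}
Consequently, for a pair $(\mathsf B,\sg)$ satisfying {\rm(A4)}, all
exponentially $p$-stable systems with $b(x,i)=\mathsf Bx+c_ix$ and
$\sg(x,i)=\sg(x)$ that satisfy {\rm(A1)} and {\rm(A2)} have regular Lyapunov
functions if and only if $\det a\not\equiv0$.
\end{thm}

\para{Proof.} (i) For $s>0$, let $S(s)$ be the cone of points $x\ne0$ at which
the least eigenvalue of $a(x,i)$ is at most $s|x|^2$. As $s\downarrow0$, these
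cones decrease to the zero set of the nonzero polynomial $\det a(\cdot,i)$,
which is null. By Lemma \ref{thin}, $\vartheta_i(S(2s))\le\eta$ for small $s$.
Put $S_i=S(s)$. For small $\delta$ we have $S_i^\delta\subset S(2s)$, and also
$a(\cdot,i)\ge\delta|z|^2I_r$ on $B(z,\delta|z|)$ whenever $z\notin S_i$. So
(A3) holds with $\varphi(x)=x$, and Theorem \ref{main} applies.

(ii) We use the system of Lemma \ref{test}. Let $\{x_l\}$ be dense in $\rs$,
let $s_0=1/(2K_0)$, and put
$$D_l=\{x_l+\sg(x_l)y:y\in\rr^d,\ |y|\le s_0\}.$$
Each $D_l$ is a compact subset of $\rs$. It is null, because $\sg(x_l)$ has
rank less than $r$. Choose $\rho_n\downarrow0$ with
$\rho_n(D_1\cup\dots\cup D_n)\subset B(0,1/n)$. The union of these sets over
$n$ is null and relatively closed in $\rs$. Enclose it in an open
$\varsigma$-thin set $O$. Take a smooth $q_{12}:\rs\to[0,q^*]$ that vanishes
on a neighborhood of the union and equals $q^*$ off $O$. The system is
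exponentially $p$-stable by Lemma \ref{test}(i).

Suppose that $V$ is a regular Lyapunov function on a neighborhood of $0$. The
functions $v_n(x)=\rho_n^{-p}V(\rho_nx,1)$ are bounded in $\KK$. Along a
subsequence they converge in $C^1_{\rm loc}(\rs)$ to some $v\in\KK$ with
$v\ge k_1h$. Where $q_{12}=0$ we have $\G V(\cdot,1)=L_1V(\cdot,1)$, and $L_1$
commutes with dilations. Hence, for fixed $l$ and all large $n$,
\begin{equation}\label{disc}
L_1v_n\le0\quad\text{a.e.\ on a neighborhood of }D_l.
\end{equation}

To pass to the limit we use an expression that contains only first
derivatives. Let $\psi$ be a smooth probability density supported in the unit
ball of $\rr^d$. For $0<s\le s_0$ and $u\in C^1(\rs)$, define
$$L^su(x)=b'(x,1)\nabla u(x)
-\frac1{2s}\int\nabla\psi(y)'\sg'(x)\nabla u(x+s\sg(x)y)\,dy.$$
If $u$ is $C^2$, integration by parts turns the second term into
$\frac12\int\psi(y)\tr\big(a(x)D^2u(x+s\sg(x)y)\big)dy$. Therefore
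\begin{equation}\label{avg}
\Big|L^su(x)-\int\psi(y)L_1u(x+s\sg(x)y)\,dy\Big|
\le Cs\sup_{B(x,|x|/2)}\big(|x||\nabla u|+|x|^2|D^2u|\big).
\end{equation}
Apply \eqref{avg} at $x_l$ to the averages of $v_n$ over small balls. As in
the proof of Lemma \ref{verif}, \eqref{disc} shows that these averages satisfy
$L_1u\le o(1)$ on $D_l$. We obtain $L^sv_n(x_l)\le Csh(x_l)$, with $C$
independent of $n$, $l$, and $s$.

Let $n\to\infty$. Since $L^sv$ is continuous and $\{x_l\}$ is dense,
$L^sv\le Csh$ on $\rs$. At every point where $\nabla v$ is differentiable,
$L^sv\to L_1v$ as $s\to0$. By Rademacher's theorem, $L_1v\le0$ a.e. This
contradicts Lemma \ref{test}(ii). \qed

\section{Examples}\label{sec:exm}
The first example shows that a condition on the rates is needed even for
linear coefficients. The second shows that the three levels of regularity in
Theorem \ref{main} are distinct.

\begin{exm}{\rm Let $r=2$, $d=1$, and
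$$\mathsf B=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
\Sigma_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
The Stratonovich drift matrix is $\mathsf B+I/2$, and
$$[\Sigma_1,\mathsf B]=-\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
[\Sigma_1,[\Sigma_1,\mathsf B]]=2\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
The vectors $(x_2,x_1)'$ and $(x_1,-x_2)'$ span $\rr^2$ at every $x\ne0$. So
H\"ormander's condition holds, and with it (A4). Since $d<r$, we have
$\det a\equiv0$, and Theorem \ref{dich}(ii) applies for every $p>0$.

The resulting system has linear coefficients, a diffusion coefficient that
vanishes only at the origin, and bounded Borel rates. It thus meets the
hypotheses of \cite[Theorem 5.7]{YY}. Yet no function that is $C^2$ off the
origin satisfies \eqref{four} near the origin. Indeed, as $g=0$, such a
function could be glued to $|x|^p$ away from the origin to give a regular
Lyapunov function on a smaller neighborhood. The rates here are discontinuous
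only at the origin, where Corollary \ref{local} shows that they must be.
}\end{exm}

\begin{exm}{\rm Let $r=d=1$, $\mathsf B=0$, and $\sg(x)=x$, and consider the
systems of Lemma \ref{test}(i). They satisfy (A3) by Remark \ref{cases}, so
they have regular Lyapunov functions on $\rr$. For no such $V$ can
$L_1V(\cdot,1)\le0$ hold a.e.\ near the origin. Otherwise a limit point of
$\rho^{-p}V(\rho x,1)$ as $\rho\to0$, with second derivatives converging
locally weakly, would contradict Lemma \ref{test}(ii).

First let $O$ be an open dense $\varsigma$-thin set and
$q_{12}=q^*(1-\one_O)$. Then $L_1V(\cdot,1)\le0$ a.e.\ on $O$. If $V$ were
$C^2$ on a punctured neighborhood of $0$, the inequality would extend to all
of that neighborhood. Hence $C^{1,1}$ cannot be replaced by $C^2$ in Theorem
\ref{main}(i).

Next let $q_{12}$ be smooth off the origin, equal to $0$ near each point
$\pm1/l$, $l\ge1$, and equal to $q^*$ outside a $\varsigma$-thin set. By
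Theorem \ref{main}(iii), $V$ can be taken smooth off the origin. Suppose that
also $|D^3V|\le C|x|^{p-3}$. Then $L_1V(\cdot,1)/h$ has derivative $O(1/|x|)$
and is at most $-kk_1$ at the points $\pm1/l$. The relative gaps between these
points tend to zero, so $L_1V(\cdot,1)\le0$ near the origin, a contradiction.
Hence the bounds on the first two derivatives do not in general extend to the
third.
}\end{exm}

\section{Further Remarks}\label{sec:fur}
We have shown that a converse theorem with Khasminskii's derivative bounds
requires no differentiability of the coefficients. What matters is how the
oscillation of the switching rates is placed relative to the directions of the
noise. Theorem \ref{dich} settles, within a linear hypoelliptic family, when
no condition on the rates is needed. We do not claim that (A3) is necessary
for an individual system; for instance, if the regimes have a common regular
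Lyapunov function, it works for all rates. A characterization of the
individual systems that have regular Lyapunov functions is left open. Our
argument treats jumps and switching as a bounded perturbation of finitely many
diffusions, so it does not cover infinite jump activity or unbounded rates.

\end{document}
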